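# Learning Quantile-Optimal Policies with Minimax Regret for Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning when the objective is the $\tau$-quantile (value-at-risk) of the return. A quantile can jump under an arbitrarily small change of the model, and its optimal regret has remained unknown. We treat the quantile as a safety constraint that must hold in every episode, and apply optimistic pessimism to that constraint. The resulting polynomial-time algorithm needs no density, margin, or safe policy. With high probability, in every episode $k$, its $\tau$-quantile is at least the best achievable $(\tau-x_k)$-quantile up to a summable rounding error, where $x_k=\tilde O(\sqrt{\tau(1-\tau)N/k}+N/k)$ and $N=|\mathcal S||\mathcal A|H$. In particular, its regret is bounded whenever rewards take finitely many values. For $\tau\le 1/2$ we determine the minimax regret up to logarithms, for every number of episodes $K$ and every modulus of continuity of the optimal quantile. We do the same for learners restricted to deterministic policies. For a Lipschitz modulus, the two rates are $\sqrt K$ and $K^{2/3}$.

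## 1 Introduction

Many control tasks are judged by a quantile of the outcome. Examples are the median survival time under a treatment plan and the value-at-risk of a trading strategy. Planning for such objectives in a known Markov decision process (MDP) is well understood [6, 7]. Learning is less so. The regret theory for conditional value-at-risk and related criteria [4, 5] relies on continuity of the objective in the return distribution, which a quantile lacks.

Two actions already show the difficulty. One pays $1/2$. The other pays $0$ with probability $p$ and $1$ otherwise, so its $\tau$-quantile is $1$ if $p<\tau$ and $0$ if $p\ge\tau$. When $p=\tau$, confidence intervals keep containing values below $\tau$. A purely optimistic learner therefore keeps choosing the worse action.

Regret bounds for quantile objectives in MDPs are recent. UCB-QRL [2] has a $\sqrt K$ bound that is exponential in the horizon, under a margin condition. UCB-BQRL [3] plans with a smoothed quantile whose exact evaluation is PP-hard, and the accompanying lower bound has no dependence on the number of states. This leaves the following question.

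**What is the optimal regret for a quantile objective, and can a polynomial-time algorithm attain it without knowing how regular the return distribution is?**

**Table 1.** Quantile regret for $\tau\le1/2$. The margin $\rho$ and slope $L$ are defined in Section 2, while $\kappa$ and $\rho_\tau$ are the parameters of the cited papers. The last two rows are for large $K$.

| Result | Condition | Regret |
|---|---|---|
| UCB-QRL [2] | margin condition $\kappa$ | $\tilde O\big((2/\kappa)^{H+1}H\sqrt{NK}\big)$ |
| Lower bound of [3] | plateau $\rho_\tau$, some MDPs | $\Omega\big(H\sqrt{\lvert\mathcal A\rvert K}/\rho_\tau\big)$ |
| **Quantile-Mix** | unknown margin $\rho$ | $\tilde\Theta\big(H\min\{K,\tau N/\rho^2\}\big)$ |
| **Quantile-Mix** | unknown slope $L$ | $\tilde\Theta\big(L\sqrt{\tau NK}\big)$ |
| **Quantile-Commit** | slope $L$, deterministic policies | $\tilde\Theta\big((\tau HN)^{1/3}(LK)^{2/3}\big)$ |

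We answer the question using the principle of optimistic pessimism that Liu, Zhou, Kalathil, Kumar and Tian [1] developed for constrained MDPs. A policy has $\tau$-quantile at least $z$ if its probability of falling short of $z$ is below $\tau$. Exceeding $\tau$ slightly can lose the whole reward, and slack in other episodes does not compensate. Low quantile regret thus calls for *zero violation* of a hidden constraint.

In [1], zero violation rests on mixing with a known strictly safe policy. Here neither that policy nor the threshold $z$ is given. However, every policy is strictly safe for $z=0$, and a policy certified for one threshold can protect the search for the next. We obtain two algorithms.

1. **Quantile-Mix** mixes an optimistic candidate with the last certified policy, using a pessimistic weight. It controls the quantile in every episode, and for $\tau\le 1/2$ it is minimax optimal for all moduli of continuity at once.
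2. **Quantile-Commit** uses only deterministic policies. It certifies one policy at a tightened level and keeps it. For $\tau\le1/2$ this is minimax optimal among such learners.

Randomization does not increase the optimal quantile, but it can lower the rate of regret. It is also necessary for bounded regret when the margin is unknown.

### 1.1 Related work

**Quantile and risk-sensitive RL.** The closest works are [2, 3]. The expression $H\sqrt{|\mathcal A|K}/\rho$ from [3] equals $H|\mathcal A|/\rho^2$ at $K=|\mathcal A|/\rho^2$. For fixed $\tau$, we show that the regret can reach $|\mathcal S|H$ times this value and that, for a fixed margin in our sense, it then stops growing. Our running time is consistent with the hardness result of [3] because we round rewards and never evaluate a quantile exactly. Adding the remaining target to the state is a standard device; see [4, 5]. Measuring error in the quantile level is standard for quantile bandits [8, 9]. Guarantees for every episode under the expected return are studied in [17].

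**Constrained RL and bandits.** We take two ideas from [1]: mixing with a strictly safe policy, and tightening the constraint by a decreasing amount. They have bandit predecessors in [10] and [11], respectively. In [1] the mixture appears in the analysis. We execute it, as is done in [12, 13].

**Minimax analysis of tabular RL.** Our planner uses a bonus of order $1/n$ and is only approximately optimistic, following Lee and Oh [14]. We handle the dependence between estimates and value functions by a union bound over the order in which batches fill, a technique of Zhang, Chen, Lee and Du [15]. Our hard instances use the layout of Domingues et al. [16]. The forms of these tools that we need are proved below.

## 2 Problem formulation

An MDP $M$ has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, and initial state $s_1$. Each of the $N=|\mathcal S||\mathcal A|H$ triples $i=(h,s,a)$ has an unknown, arbitrary joint law $P_i$ for the reward $R_h\in[0,1]$ and the next state. A policy may depend on the history of the episode and may randomize. The return is $W=\sum_{h=1}^HR_h$. Define
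$$
q_u(\pi):=\inf\{z\ge0:\mathbb P^\pi(W\le z)\ge u\},\qquad q_u^*:=\sup_\pi q_u(\pi),\qquad F^\pi(z):=\mathbb P^\pi(W<z).
$$
Note that $q_0^*=0$. Fix $\tau\in(0,1)$. The link to safety is the implication
$$
F^\pi(z)<\tau\quad\Longrightarrow\quad q_\tau(\pi)\ge z. \tag{1}
$$

In episode $k$ the learner selects a policy $\pi^k$ from past data and observes one trajectory. Its regret is
$$
Reg(K):=\sum_{k=1}^K\big(q^*_\tau-q_\tau(\pi^k)\big).
$$
We consider two cases. They have the same benchmark, since deterministic policies approach $q^*_\tau$ (Lemma D.4).

**Randomized policy case.** Any policy is allowed, and $q_\tau(\pi^k)$ refers to the law of the return including the policy's own randomization.

**Deterministic policy case.** Each $\pi^k$ must be deterministic. The learner may select it at random, but is charged for the policy selected.

The difficulty of an instance is described by its *modulus*
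$$
\omega_M(x):=q^*_\tau-q^*_{\tau-x},\qquad 0<x\le\tau .
$$
It involves only optimal quantiles, and $\omega_M(\tau)=q_\tau^*$. We say that $M$ has *margin* $\rho\in(0,\tau)$ if $\omega_M(\rho)=0$. It has *slope* $L$ if $\omega_M(x)\le Lx$ for all $x$ below some fixed $x_0>0$.

For a nondecreasing $\omega:(0,\tau]\to[0,H]$, let $\mathcal M(\omega)$ be the set of MDPs of the given size with $\omega_M\le\omega$. Put
$$
v:=\tau(1-\tau),\qquad \Gamma(x):=\frac{N(v+x)}{x^2},
$$
$$
\Phi_K(\omega):=\sup_{0<x\le\tau}\min\{K\omega(x),\ \omega(x)\Gamma(x)\},\qquad
\Psi_K(\omega):=\sup_{0<x\le\tau}\min\{K\omega(x),\ \omega(\tau)\Gamma(x)\}. \tag{2}
$$
Constants in $O(\cdot)$ are absolute, and $(y)_+:=\max\{y,0\}$.

**Remarks.** Every MDP has $\omega_M(x)\to0$ as $x\to0$. Every MDP with finitely supported rewards, including deterministic rewards, has a positive margin (Lemma D.3). If the return of one optimal policy has density at least $1/L$ just below its quantile, then $M$ has slope $L$.

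## 3 Randomized policy case

Both algorithms use a subroutine Certify$(\epsilon,\eta,\delta)$, where $0<\epsilon\le\tau/8$, $\eta\in(0,1]$ and $\delta\in(0,1)$. Its parameters are
$$
G:=\lceil H/\eta\rceil,\quad \lambda:=\frac{\epsilon}{8(v+4\epsilon)},\quad D:=NJ,\quad Z:=\ln\frac{12NDGH2^J}{\delta},\quad \beta:=\frac Z\lambda,\quad B:=212DJ\beta,
$$
where $J$ is the least positive integer for which $2^J-1\ge B/\epsilon$. Let $\iota=\ln\frac{N}{\epsilon\eta\delta}$. As a function of $J$, we have $B/\epsilon=O(NJ^2(\iota+J)/\epsilon^2)$. Hence $J$ exists, $J=O(\iota)$, $Z=O(\iota)$, and
$$
B/\epsilon=O\big(\Gamma(\epsilon)\,\iota^3\big). \tag{3}
$$

**Targets.** An episode starts with an integer target $b_1\in\{0,\dots,GH\}$, updated by $b_{h+1}=(b_h-\lfloor GR_h\rfloor)_+$. The episode is a *miss* if $b_{H+1}>0$. For a function $f(s,b)$, write
$$
f^{[b]}(r,s'):=f\big(s',(b-\lfloor Gr\rfloor)_+\big).
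$$

**Optimistic candidate.** The outcomes observed at each triple $i$ are stored in consecutive disjoint batches of sizes $1,2,4,\dots$. Let $n_i$ be the size of the last completed batch, or $0$ if there is none. Let $\hat P_i$ be that batch's empirical law. Starting from $\underline V_{H+1}(s,b)=\mathbf 1\{b>0\}$, compute for $i=(h,s,a)$
$$
\underline Q_h(s,b,a):=\Big(\hat P_i\underline V_{h+1}^{[b]}-\frac{\beta}{n_i}\Big)_+,\qquad \underline V_h(s,b):=\min_a\underline Q_h(s,b,a), \tag{4}
$$
with $\underline Q_h(s,b,a)=0$ if $n_i=0$. The candidate target is
$$
\hat b:=\max\{b:\underline V_1(s_1,b)\le\tau-3\epsilon\}. \tag{5}
$$
It exists because $\underline V_1(s_1,0)=0$. The candidate policy $\hat\pi$ starts from target $\hat b$ and minimizes $\underline Q_h$ at each step, breaking ties by a fixed rule. It is deterministic.

**Pessimistic excess.** A *trial* is one execution of the candidate. An *epoch* is the period between two computations of (4). If the current epoch has had $\ell$ trials with miss frequency $\bar Y$, set
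$$
g:=\begin{cases}1,&\ell=0,\\[2pt] \min\Big\{1,\ 2\Big(\bar Y-(\tau-2\epsilon)+\dfrac\epsilon8+\dfrac\beta\ell\Big)_+\Big\},&\ell\ge1.\end{cases} \tag{6}
$$
This bounds the amount by which the candidate's miss probability exceeds $\tau-2\epsilon$.

> **Subroutine: Certify$(\epsilon,\eta,\delta)$**, started with no data.
> 1. Begin an epoch: compute $(\hat\pi,\hat b)$ from (4)–(5).
> 2. Compute $g$ from (6). If $g\le\epsilon$, return $\hat\pi$.
> 3. Request a trial. Record whether it is a miss, and store its $H$ outcomes.
> 4. If this trial completed a batch, go to 1. Otherwise go to 2.

Quantile-Mix grants each request with probability $\epsilon/g$. The added risk is then at most $\epsilon$, which the previously certified policy has enough slack to absorb.

> **Algorithm 1: Quantile-Mix**
>
> **Input:** $\tau,\delta$. **Initialization:** $\pi^0$ is any policy.
>
> For phases $j=1,2,\dots$:
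> 1. Set $x_j=\tau2^{1-j}$ and $\epsilon_j=x_j/8$. Start Certify$(\epsilon_j,\ (x_j/2)^3/N,\ \delta2^{-j})$.
> 2. While a trial is requested, deploy the policy that follows $\hat\pi$ for the whole episode with probability $\epsilon_j/g$, and $\pi^0$ otherwise. Pass the trajectory to Certify only if $\hat\pi$ was followed.
> 3. When Certify returns, replace $\pi^0$ by the returned policy.

**Theorem 3.1 (Per-episode and regret bounds for Quantile-Mix).** *There is an absolute constant $C$ such that, for every MDP $M$ and every $\tau,\delta\in(0,1)$, the following hold together with probability at least $1-\delta$.*

*(a) For all $x\in(0,\tau]$ and all $k>C\,\Gamma(x)\ln^3\frac{eN}{x\delta}$,*
$$
q_\tau(\pi^k)\ge q^*_{\tau-x}-x^3/N .
$$
*In particular, $q_\tau(\pi^k)\to q_\tau^*$.*

*(b) For all $K$, $\ Reg(K)\le C\big(\Phi_K(\omega_M)+1\big)\ln^4\frac{eNK}{\delta}$.*

*(c) If $M$ has margin $\rho$, then $\ \sup_KReg(K)\le C H\,\Gamma(\rho)\ln^3\frac{eN}{\rho\delta}$.*

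*The first $k$ episodes use a number of arithmetic operations polynomial in $N$, $k$, $1/v$ and $\ln(1/\delta)$.*

The algorithm is given neither $K$ nor any information about $\omega_M$. Section 5 explains the proof, and Appendices A and B supply the details.

## 4 Deterministic policy case

Without mixing, a trial can lose all of $q^*_\tau$, however close its miss probability is to $\tau$. We therefore fix one accuracy and pay for every trial.

> **Algorithm 2: Quantile-Commit**
>
> **Input:** $\tau,\delta,K$, and $x\in(0,\tau]$.
> 1. Run Certify$(x/8,\,1/K,\,\delta)$, executing each requested trial.
> 2. Use the returned policy in all remaining episodes.

**Theorem 4.1 (Regret bound for Quantile-Commit).** *For every MDP $M$, with probability at least $1-\delta$,*
$$
Reg(K)\le K\omega_M(x)+O\Big(\omega_M(\tau)\,\Gamma(x)\ln^3\frac{eNK}{x\delta}\Big)+1 .
$$

A known margin allows $x=\rho$. If the margin is unknown, $x=\tau/\ln(eK)$ gives regret at most $He^{\tau/\rho}+\tilde O(HN/\tau)$, because either $x\le\rho$ or $K<e^{\tau/\rho}$. So deterministic policies already achieve regret polylogarithmic in $K$ on every MDP with a margin.

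Let $\mathfrak R^{\rm rand}_K(\omega)$ and $\mathfrak R^{\rm det}_K(\omega)$ denote the minimax expected regret over $\mathcal M(\omega)$ in the two cases, for learners that may know $\omega$ and $K$.

**Theorem 4.2 (Minimax regret).** *Let $|\mathcal S|\ge8$, $|\mathcal A|\ge2$, $H\ge3\lceil\log_2|\mathcal S|\rceil$ and $\tau\le1/2$. There are absolute constants $c,C>0$ such that, for every $K\ge1$ and every nondecreasing $\omega:(0,\tau]\to[0,H]$,*
$$
c\,\Phi_K(\omega)\le\mathfrak R^{\rm rand}_K(\omega)\le C\big(\Phi_K(\omega)+1\big)\ln^4(eNK),
$$
$$
c\,\Psi_K(\omega)\le\mathfrak R^{\rm det}_K(\omega)\le C\big(\Psi_K(\omega)+1\big)\ln^3(eNK).
$$
*The lower bounds hold even with known deterministic rewards. For $\tau>1/2$ the upper bounds are unchanged, and the lower bounds hold with the suprema in (2) restricted to $x\le1-\tau$.*

Table 1 follows by substitution. For $\tau\le1/2$, $\Gamma(x)$ is within a factor $2$ of $\tau N/x^2$. A margin corresponds to $\omega(x)=H\mathbf 1\{x>\rho\}$. For slope $L$ and large $K$, the suprema in (2) occur at $x\asymp\sqrt{\tau N/K}$ and $x\asymp(\tau HN/(LK))^{1/3}$, respectively.

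Theorem 3.1(c) has no deterministic counterpart.

**Proposition 4.3.** *No single learner using deterministic policies satisfies $\mathbb P(\sup_KReg(K)<\infty)>1/2$ on every MDP with finitely supported rewards. This holds even for $H=1$ and two actions.*

## 5 Regret analysis

Statements about Certify are made on a good event $\mathcal E$, defined in Appendix A, of probability at least $1-7\delta/12$.

### 5.1 Analysis of Certify

The first lemma says that the candidate aims high enough. The second says that $g$ accounts for its risk.

**Lemma 5.1 (Optimism).** *On $\mathcal E$, every candidate satisfies $\hat b/G\ge q^*_{\tau-4\epsilon}-\eta$.*

**Lemma 5.2 (Pessimism).** *On $\mathcal E$, whenever $g$ is computed, $F^{\hat\pi}(\hat b/G)\le\tau-2\epsilon+g$.*

A trial with excess $g$ waits $g/\epsilon$ episodes on average in Algorithm 1. We must therefore control the total excess as well as the number of trials. Let $g_t$ be the value of $g$ when trial $t$ is requested.

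**Lemma 5.3 (Total excess).** *On $\mathcal E$, $\sum_tg_t\le B$, and Certify returns after fewer than $B/\epsilon$ trials.*

The proofs use the function
$$
\phi(y):=y+2\lambda y(1-y).
$$
For a random variable $f\in[0,1]$,
$$
\mathbb E\,\phi(f)=\phi(\mathbb Ef)-2\lambda\operatorname{Var}f. \tag{7}
$$
The last term cancels the variance term of Bernstein's inequality at each step. Since $\phi$ fixes $0$ and $1$, the only cost is the difference $\phi(y)-y$ at the initial state, which is below $\epsilon$ at the levels we use.

### 5.2 Analysis of Quantile-Mix

**Constraint violation analysis.** Define the increasing thresholds
$$
z_j:=q^*_{\tau-x_j}-x_j^3/N .
$$
Candidates in phase $j$ aim at $z_{j+1}$ or higher, while $\pi^0$ is strictly safe for $z_j$. Their mixture never violates the constraint at $z_j$.

**Lemma 5.4.** *With probability at least $1-\delta$, for every $j$:*

*(i) every policy $\pi^k$ deployed in phase $j$ has $F^{\pi^k}(z_j)\le\tau-\epsilon_j$;*

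*(ii) phase $j$ lasts $O\big(\Gamma(x_j)\ln^3\frac{eN}{x_j\delta}\big)$ episodes.*

**Regret of reward analysis.** By (1) and part (i), every episode in phase $j$ or later has regret at most
$$
\omega_M(x_j)+x_j^3/N. \tag{8}
$$
Summing (8) with part (ii) gives Theorem 3.1 (Appendix B.3).

### 5.3 Analysis of Quantile-Commit and the lower bounds

Theorem 4.1 follows directly from Lemmas 5.1–5.3. For the lower bounds we embed $\Omega(N)$ arms in an MDP. All fail with probability $\tau+x$, except possibly one that fails with probability $\tau-x$. Finding that arm takes $\Omega(\Gamma(x))$ episodes, and each episode without it costs order $\omega(x)$.

In the deterministic case we also offer a sure return of order $\omega(\tau)$. Every test of a bad arm then forfeits that amount. Appendix C gives the proofs.

## 6 Concluding remarks

A quantile objective contains a constraint that must hold in every episode. Enforcing it by optimistic pessimism, with safe policies that the learner certifies itself, gives one efficient algorithm that adapts to every modulus. For $\tau\le1/2$ its regret is minimax optimal up to logarithms, and the cost of forbidding randomization is determined to the same precision.

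We have not optimized the logarithms. For $\tau>1/2$, the bounds match only at scales $x\le1-\tau$. The lower bounds use step-dependent transitions, so the optimal dependence on $H$ for time-homogeneous models is not settled here.

---

# Appendix

Write $P_if$ and $\operatorname{Var}_if$ for the mean and variance under $P_i$. Since $\lambda\le1/32$, the function $\phi$ is increasing on $[0,1]$ and its Lipschitz constant there is $1+2\lambda\le\sqrt2$. For $y\in[\tau-4\epsilon,\tau]$ we have $y(1-y)\le v+4\epsilon$, so
$$
\lambda y(1-y)\le\epsilon/8,\qquad \phi(y)\le y+\epsilon. \tag{9}
$$

Define $V^*_{H+1}(s,b)=\mathbf 1\{b>0\}$ and
$$
V^*_h(s,b)=\min_aP_{(h,s,a)}(V^*_{h+1})^{[b]}.
$$
By backward induction, $V_1^*(s_1,b)$ is the least miss probability for target $b$ over all policies, and a deterministic policy attains it.

## A High probability good event $\mathcal E$

Fix one call of Certify. Draw in advance an infinite i.i.d. sequence from each $P_i$, independently across triples, and let successive visits to $i$ read successive entries. This does not change the law of the trials, and it defines every batch whether or not the batch is completed.

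**Profiles.** A *profile* is a sequence $\sigma=(\sigma_1,\dots,\sigma_D)$ of triples. Position $m$ designates the $l$-th batch of $\sigma_m$, where $l$ is the number of occurrences of $\sigma_m$ in positions $1,\dots,m$. Let $\underline V^{\sigma,m}$ be the result of (4) when exactly the batches in the first $m$ positions are complete.

Suppose position $m$ designates a batch of $i=(h,s,a)$ with size $n$ and empirical law $\hat P$. Define
$$
\xi^\sigma_m:=\max_f\ \lambda n\big(P_if-\hat Pf-\lambda\operatorname{Var}_if\big)_+,
$$
where $f$ ranges over the functions $(\underline V^{\sigma,m'}_{h+1})^{[b]}$ with $1\le m'\le D$ and $0\le b\le GH$.

**Errors along a trial.** Using the value functions in force at trial $t$, define for $i=(h,s,a)$
$$
e_t(i):=\max_b\Big(P_i\underline V_{h+1}^{[b]}-\lambda\operatorname{Var}_i\underline V_{h+1}^{[b]}-\underline Q_h(s,b,a)\Big)_+\in[0,1]. \tag{10}
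$$
Let $X_t\in[0,H]$ be the sum of $e_t(i)$ over the triples visited in trial $t$, with $X_t=0$ after termination. Let $\mathbb E_t$ denote expectation given the observations before trial $t$. Those observations determine $e_t$.

**Good event.** The event $\mathcal E$ is the intersection of the following four events.

- **(E1)** For every $i=(h,s,a)$, each of its first $J$ batches (size $n$, empirical law $\hat P$), and every $b$, the function $f=(\phi\circ V^*_{h+1})^{[b]}$ satisfies $\hat Pf\le P_if+\lambda\operatorname{Var}_if+\beta/n$.
- **(E2)** For every profile $\sigma$, $\ \sum_{m=1}^D\xi_m^\sigma\le DZ$.
- **(E3)** In each of the first $D+1$ epochs, and for each $1\le\ell<2^J$ reached in that epoch, $|\bar Y-\mu|\le\lambda\mu(1-\mu)+\beta/\ell$. Here $\mu$ is the true miss probability of the epoch's candidate.
- **(E4)** For all $T$, $\ \sum_{t\le T}\mathbb E_tX_t\le2\sum_{t\le T}X_t+2HZ$.

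**Lemma A.1.** $\mathbb P(\mathcal E)\ge1-7\delta/12$.

*Proof.* The functions in (E1) are not random. By Lemma D.1 and a union bound, (E1) fails with probability at most $D(GH+1)e^{-Z}\le\delta/12$.

For (E2), fix $\sigma$ and $h$, and condition on all samples of steps greater than $h$. This fixes every $\underline V_{h+1}^{\sigma,m'}$ and every $\xi^\sigma_m$ belonging to a later step. The variables $\xi_m^\sigma$ belonging to step $h$ use disjoint batches, so they are conditionally independent. Bounding the maximum by a sum and applying Lemma D.1, each satisfies
$$
\mathbb E\big[e^{\xi_m^\sigma}\mid\text{samples of steps}>h\big]\le1+D(GH+1)\le3DGH .
$$
Integrating out steps $1,2,\dots,H$ in that order gives $\mathbb E\exp(\sum_m\xi^\sigma_m)\le(3DGH)^D$. There are $N^D$ profiles. By Markov's inequality, (E2) fails with probability at most $(3NDGHe^{-Z})^D\le\delta/8$.

For (E3), condition on the observations before an epoch. Continue its candidate with fictitious independent runs after the epoch ends. The miss indicators are then i.i.d. Bernoulli$(\mu)$. By Lemma D.1, (E3) fails with probability at most $2(D+1)2^Je^{-Z}\le\delta/3$.

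By Lemma D.2, (E4) fails with probability at most $e^{-Z}\le\delta/24$. The four bounds sum to $7\delta/12$. ∎

## B Details of analysis for the randomized policy case

### B.1 Analysis of Certify

Work on $\mathcal E$. For now, consider only the part of the run in which at most $2^J-1$ trials have been made. A triple is visited at most once per trial, and completing $l$ batches takes $2^l-1$ visits. In this part, each triple therefore completes at most $J$ batches, and there are at most $D+1$ epochs. The proof of Lemma 5.3 shows that this part is the whole run.

*Proof of Lemma 5.1.* We show by backward induction that $\underline V_h\le\phi\circ V_h^*$. Equality holds at $H+1$.

Fix $i=(h,s,a)$ and $b$, and put $f=(V_{h+1}^*)^{[b]}$. Since $\phi$ is $\sqrt2$-Lipschitz, $\operatorname{Var}_i\phi(f)\le2\operatorname{Var}_if$. If $n_i\ge1$, the induction hypothesis, (E1) and (7) give
$$
\hat P_i\underline V_{h+1}^{[b]}-\frac\beta{n_i}\le\hat P_i\phi(f)-\frac\beta{n_i}\le P_i\phi(f)+2\lambda\operatorname{Var}_if=\phi(P_if).
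$$
The right side is nonnegative, so $\underline Q_h(s,b,a)\le\phi(P_if)$. This also holds when $n_i=0$. Minimizing over $a$ completes the induction, because $\phi$ is increasing.

Lemma D.4 gives a target $b$ with $V_1^*(s_1,b)\le\tau-4\epsilon$ and $b/G\ge q^*_{\tau-4\epsilon}-\eta$. By (9),
$$
\underline V_1(s_1,b)\le\phi(\tau-4\epsilon)\le\tau-3\epsilon .
$$
Hence $\hat b\ge b$. ∎

*Proof of Lemma 5.2.* Put $\theta=\tau-2\epsilon$ and $d=\mu-\theta$. An episode that is not a miss has $W\ge\hat b/G$, so $F^{\hat\pi}(\hat b/G)\le\mu$. It suffices to show that $d\le g$. This is clear for $\ell=0$.

Let $\ell\ge1$ and $r=\epsilon/8+\beta/\ell$. We have $\mu(1-\mu)\le\theta(1-\theta)+|d|$. Thus (E3) and (9) give
$$
|\bar Y-\theta-d|\le\lambda|d|+r. \tag{11}
$$
If $d\le0$, then $d\le g$ because $g\ge0$. If $d>0$, then $2(\bar Y-\theta+r)\ge2(1-\lambda)d\ge d$, and also $d\le1$. Hence $d\le g$. ∎

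The other side of (11) gives $\bar Y-\theta+r\le2(d)_++2r$. Therefore, for $\ell\ge1$,
$$
g\le4(d)_++\frac\epsilon2+\frac{4\beta}{\ell}. \tag{12}
$$

*Proof of Lemma 5.3.* Let $1\le T\le2^J-1$, and suppose at least $T$ trials are made. Let $\mu_t$ and $d_t$ be the values of $\mu$ and $d$ at trial $t$.

*Step 1: the true excess is bounded by the expected error.* Suppose the candidate takes action $a$ at step $h$ in state $s$ with target $b$. Put $i=(h,s,a)$ and $f=\underline V_{h+1}^{[b]}$. By (10),
$$
P_if\le\underline V_h(s,b)+\lambda\operatorname{Var}_if+e_t(i).
$$
The function $\phi$ is increasing and $2$-Lipschitz on $[0,1]$. With (7), this gives
$$
P_i\phi(f)=\phi(P_if)-2\lambda\operatorname{Var}_if\le\phi\big(\underline V_h(s,b)\big)+2e_t(i).
$$
Take expectations along the trial and sum over $h$. Since $\phi\circ\underline V_{H+1}$ is the miss indicator,
$$
\mu_t\le\phi\big(\underline V_1(s_1,\hat b)\big)+2\mathbb E_tX_t\le\tau-2\epsilon+2\mathbb E_tX_t,
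$$
where the last step uses (5) and (9). Thus $(d_t)_+\le2\mathbb E_tX_t$.

*Step 2: the total error is bounded.* List the batches completed in the first $T$ trials in order of completion, ordering those of one trial by step. Extend the corresponding list of triples to a profile $\sigma$. Once a batch is complete, every value function used in these trials equals $\underline V^{\sigma,m'}$ for some $1\le m'\le D$.

Suppose the last completed batch of $i$ has position $m$ and size $n$. By (4) and (10),
$$
e_t(i)\le\frac{\beta+\xi_m^\sigma/\lambda}{n}.
$$
Triple $i$ is visited at most $2n$ times while this batch is in use. It is visited at most once while $n_i=0$, and then $e_t(i)\le1$. By (E2),
$$
\sum_{t\le T}X_t\le N+2\sum_{m=1}^D\Big(\beta+\frac{\xi^\sigma_m}{\lambda}\Big)\le N+4D\beta\le5D\beta .
$$
Since $HZ\le D\beta$, (E4) gives $\sum_{t\le T}\mathbb E_tX_t\le12D\beta$. By Step 1, $\sum_{t\le T}(d_t)_+\le24D\beta$.

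*Step 3: the pessimistic excesses are summable.* The first trial of an epoch has $g_t=1$, and later trials obey (12). Using $\sum_{\ell=1}^{2^J-1}1/\ell\le J$,
$$
\sum_{t\le T}g_t\le96D\beta+\frac{\epsilon T}2+(D+1)(1+4\beta J)\le106DJ\beta+\frac{\epsilon T}{2}=\frac B2+\frac{\epsilon T}2 .
$$
A trial is requested only when $g_t>\epsilon$, so $\epsilon T<\sum_{t\le T}g_t$. It follows that $\sum_{t\le T}g_t<B$ and $T<B/\epsilon\le2^J-1$. In particular, trial number $2^J-1$ is never made. The part of the run considered is therefore the whole run. ∎

### B.2 Constraint violation analysis

*Proof of Lemma 5.4.* Condition on the history before phase $j$, and let $B$ and $Z$ be the parameters of that phase. Each request is eventually granted, since $\epsilon_j/g\ge\epsilon_j$. The coins affect only the timing of trials, so the trials have the same law as in a stand-alone call of Certify. The good event of the phase therefore fails with probability at most $\frac7{12}\delta2^{-j}$.

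For the $k$-th episode of the phase, let $U_k$ equal the current $g$ if the candidate is followed, and $0$ otherwise. Put $U_k=0$ after the phase ends. Then $U_k\in[0,1]$, and its conditional mean is $\epsilon_j$ throughout the phase. By Lemma D.2, except with probability $e^{-Z}\le\delta2^{-j}/24$, every $n$ not exceeding the phase length satisfies
$$
n\epsilon_j\le2\sum_{k\le n}U_k+2Z .
$$
These events hold for all phases with probability at least $1-\delta$. Assume that they do.

*(ii)* Lemma 5.3 gives $\sum_kU_k\le B$. The phase therefore lasts at most $(2B+2Z)/\epsilon_j\le3B/\epsilon_j$ episodes. Apply (3), using $2^j\le2/x_j$.

*(i)* We show by induction that the policy $\pi^0$ used in phase $j$ satisfies
$$
F^{\pi^0}(z_j)\le\tau-2\epsilon_j. \tag{13}
$$
For $j=1$ we have $z_1<0$, so the left side is zero.

Assume (13) for phase $j$. Since $4\epsilon_j=x_{j+1}$ and $\eta=x_{j+1}^3/N$, Lemma 5.1 gives $\hat b/G\ge z_{j+1}\ge z_j$. By Lemma 5.2,
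$$
F^{\hat\pi}(z_j)\le F^{\hat\pi}(z_{j+1})\le\tau-2\epsilon_j+g .
$$
The deployed mixture therefore satisfies
$$
F^{\pi^k}(z_j)\le\frac{\epsilon_j}{g}(\tau-2\epsilon_j+g)+\Big(1-\frac{\epsilon_j}g\Big)(\tau-2\epsilon_j)=\tau-\epsilon_j .
$$
The returned policy has $g\le\epsilon_j$. Hence $F^{\hat\pi}(z_{j+1})\le\tau-\epsilon_j=\tau-2\epsilon_{j+1}$, which is (13) for phase $j+1$. ∎

### B.3 Proof of Theorem 3.1

Work on the event of Lemma 5.4. The function $\Gamma$ is decreasing, and for $x\le1$,
$$
\Gamma(2x)\le\Gamma(x)/2,\qquad\Gamma(x)\ge1/x,\qquad\Gamma(x)\,x^3/N\le2x. \tag{14}
$$

*(a)* By (14), $\sum_{j:x_j>x}\Gamma(x_j)\le2\Gamma(x)$. The phases with $x_j>x$ thus last $O\big(\Gamma(x)\ln^3\frac{eN}{x\delta}\big)$ episodes in total. In any later phase $j$, (1) gives
$$
q_\tau(\pi^k)\ge z_j\ge q^*_{\tau-x}-x^3/N .
$$
Convergence follows from Lemma D.3.

*(b)* Let $j_K$ be the first $j$ with $\Gamma(x_j)\ge K$. For $j<j_K$ we have $x_j>1/K$, so there are $O(\ln(eK))$ such phases. Each has $\omega_M(x_j)\Gamma(x_j)\le\Phi_K(\omega_M)$. By (8) and (14), each contributes regret
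$$
O\Big(\big(\Phi_K(\omega_M)+1\big)\ln^3\frac{eNK}\delta\Big).
$$
All remaining episodes together contribute at most $K\big(\omega_M(x_{j_K})+x_{j_K}^3/N\big)$. Since $K\le\Gamma(x_{j_K})$, this is at most $\Phi_K(\omega_M)+2$.

*(c)* The phases with $x_j>\rho$ last $O\big(\Gamma(\rho)\ln^3\frac{eN}{\rho\delta}\big)$ episodes in total, each of regret at most $H$. The other phases have $\omega_M(x_j)=0$. By (8) and (14), they contribute
$$
O\Big(\sum_jx_j\ln^3\frac{eN}{x_j\delta}\Big)=O\Big(\ln^3\frac{eN}\delta\Big),
$$
which is absorbed because $\Gamma(\rho)\ge1$.

*Running time.* Up to episode $k$, one computation of (4) takes $O(GH(N+kH))$ operations, and $G=O(HN/x_j^3)$ in phase $j$. By (6), Certify can return only if $\beta/\ell\le1$, which requires at least $8v/\epsilon$ trials. If phase $j\ge2$ has begun by episode $k$, then $k\ge8v/\epsilon_{j-1}$, so $1/x_j\le k/v$. The last inequality also holds for $j=1$. This proves the polynomial bound. ∎

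## C Details of analysis for the deterministic policy case and the lower bounds

### C.1 Proof of Theorem 4.1

On $\mathcal E$, Lemma 5.3 and (3) bound the number of trials by $O\big(\Gamma(x)\ln^3\frac{eNK}{x\delta}\big)$. Each trial has regret at most $q^*_\tau=\omega_M(\tau)$.

The returned policy has $F^{\hat\pi}(\hat b/G)\le\tau-x/8$ by Lemma 5.2. By (1) and Lemma 5.1, its quantile is at least $q^*_{\tau-x/2}-1/K\ge q^*_{\tau-x}-1/K$. Summing over the episodes proves the theorem. ∎

### C.2 Proof of Theorem 4.2

**Upper bounds.** Take $\delta=1/(2KH)$, so that the failure event adds at most $1/2$ to the expected regret. The randomized bound follows from Theorem 3.1(b).

For the deterministic bound, write $\Psi=\Psi_K(\omega)$. Every learner has regret at most $K\omega(\tau)$, so we may assume $\omega(\tau)>0$. If $\Psi<\omega(\tau)\Gamma(\tau)$, then taking $x=\tau$ in (2) shows that $K\omega(\tau)\le\Psi$, and we are done.

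Otherwise, continuity of $\Gamma$ gives an $x\in(0,\tau)$ with $\omega(\tau)\Gamma(x)=2\Psi$. Then (2) forces $K\omega(x)\le\Psi$. Also $\Psi\le K\omega(\tau)$, so $1/x\le\Gamma(x)\le2K$. Theorem 4.1 with this $x$ gives the bound.

**Hard instances.** Fix $0<x\le\min\{\tau,1-\tau\}$ with $\omega(x)>0$. Then $x\le2v$, so $\Gamma(x)\le3Nv/x^2$.

Let $H'=\lfloor H/3\rfloor$, and let $d$ be the largest integer with $2^{d+1}+3\le|\mathcal S|$. The assumptions give
$$
d\ge1,\qquad 2^d\ge|\mathcal S|/8,\qquad H'\ge\max\{3,\ d+1,\ H/4\}.
$$
We use an initial waiting state, a complete binary tree of depth $d$, and three absorbing states called good, bad and neutral. Any other states are unreachable.

- In the waiting state at a step $h\le H'$, action 1 leads to the root. Other actions keep waiting if $h<H'$, and lead to the neutral state if $h=H'$.
- At an internal node, action 1 leads to the left child and other actions lead to the right child.
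- At a leaf, every action leads randomly to the good or the bad state.

Call a reachable triple (step, leaf, action) an *arm*. The number of arms is $n=H'2^d|\mathcal A|\ge\max\{12,N/32\}$.

Every trajectory is in an absorbing state at step $2H'+1$. Deterministic rewards are paid only in steps $2H'+1,\dots,3H'$. They give returns $w+\Delta$, $0$ and $w$ in the good, bad and neutral states, where
$$
\Delta=\frac{\omega(x)}8,\qquad w=\begin{cases}0&\text{in the randomized case},\\ \omega(\tau)/8&\text{in the deterministic case}.\end{cases}
$$
Rewards in $[0,1]$ suffice, since $w+\Delta\le H/4\le H'$.

In $M_0$, every arm leads to the bad state with probability $\tau+x$. The model $M_i$ changes this probability to $\tau-x$ for arm $i$.

In $M_0$ we have $q_u^*=w$ for $0<u\le\tau$. In $M_i$ we have $q_u^*=w+\Delta$ for $u>\tau-x$, and $q^*_u\ge w$ for $u>0$. Each modulus is therefore $0$ on $(0,x)$, at most $\Delta$ on $[x,\tau)$, and at most $w+\Delta\le\omega(\tau)$ at $\tau$. All these models belong to $\mathcal M(\omega)$.

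**Change of measure.** Put $m=\lfloor v/(32x^2)\rfloor+1$, so that $nm\ge\Gamma(x)/3072$. Let $T_i$ be the number of pulls of arm $i$ in the first $k_0$ episodes, where $k_0$ is chosen below. We claim that every event $E\subseteq\{T_i<m\}$ determined by these episodes satisfies
$$
\mathbb P_i(E)\ge\mathbb P_0(E)-1/4. \tag{15}
$$

Draw the outcomes of each arm in advance. Then $E$ depends only on the first $m-1$ outcomes of arm $i$ and on independent randomness with the same law in both models. The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between Bernoulli$(\tau+x)$ and Bernoulli$(\tau-x)$ is at most
$$
\frac{4x^2}{2\tau}+\frac{4x^2}{2(1-\tau)}=\frac{2x^2}{v}.
$$
It is subadditive over products, and its square root bounds total variation. The total variation is thus at most $\sqrt{2(m-1)x^2/v}\le1/4$, which proves (15).

**Randomized lower bound.** Take $k_0=\min\{K,\lfloor nm/12\rfloor\}\ge1$. Let $p_i^k$ be the probability that $\pi^k$ selects arm $i$. For a given policy this is the same in all models. Let
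$$
Y_i:=\#\{k\le k_0:p_i^k>1/2\}.
$$
We have $\sum_iT_i\le k_0$ and $\sum_iY_i\le k_0$. By Markov's inequality,
$$
\frac1n\sum_i\mathbb P_0\big(T_i\ge m\text{ or }Y_i>k_0/2\big)\le\frac{k_0}{nm}+\frac2n\le\frac14 .
$$
By (15), some $i$ has $\mathbb P_i(Y_i\le k_0/2)\ge1/2$.

In $M_i$, a policy with $p_i^k\le1/2$ has return $0$ with probability at least
$$
p_i^k(\tau-x)+(1-p_i^k)(\tau+x)\ge\tau .
$$
Its quantile is $0$, so its regret is $\Delta$. All regret terms are nonnegative, and hence
$$
\mathbb E_i\,Reg(K)\ge\frac{\Delta k_0}4\ge c\,\omega(x)\min\{K,\Gamma(x)\}.
$$

**Deterministic lower bound.** Take $k_0=K$. Nothing random is observed before an arm is pulled, so a deterministic policy selects either one arm or the neutral state. In $M_0$, every arm has quantile $0$ and regret $w$.

If $\mathbb E_0\sum_iT_i\ge\frac14\min\{K,nm\}$, then
$$
\mathbb E_0\,Reg(K)\ge\frac w4\min\{K,nm\}.
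$$
Otherwise, some $i$ has $\mathbb E_0T_i\le\frac14\min\{K/2,m\}$. Markov's inequality and (15), applied to $E=\{T_i<\min\{K/2,m\}\}$, give $\mathbb P_i(T_i<K/2)\ge1/2$. In $M_i$, every episode that does not use arm $i$ has regret at least $\Delta$, so
$$
\mathbb E_i\,Reg(K)\ge\frac{K\Delta}4 .
$$
In both cases, some model has expected regret at least $c\min\{K\omega(x),\omega(\tau)\Gamma(x)\}$.

Taking the supremum over $x\le\min\{\tau,1-\tau\}$ proves both lower bounds. ∎

### C.3 Proof of Proposition 4.3

Use the two-action example of Section 1, and suppose such a learner exists. At $p=\tau$ we have $q_\tau^*=1/2$, and each use of the risky action has regret $1/2$. So for some integer $m$, the event that this action is used at most $m$ times in total has probability greater than $1/2$.

That event depends only on the first $m$ outcomes of the action and on the learner's randomness. Its probability is therefore continuous in $p$, and it still exceeds $1/2$ for some $p<\tau$. For that $p$ we have $q^*_\tau=1$, and the regret on the event is at least $(K-m)/2$. This contradicts the assumed guarantee. ∎

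## D Other supporting lemmas

**Lemma D.1 (Bernstein's inequality).** *Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $s^2$. For $\lambda\in(0,1]$ and either sign,*
$$
\mathbb E\exp\big(\lambda n[\pm(\bar X-\mu)-\lambda s^2]\big)\le1 .
$$
*Hence $\pm(\bar X-\mu)\le\lambda s^2+Z/(\lambda n)$ with probability at least $1-e^{-Z}$.*

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, each variable has $\mathbb Ee^{\pm\lambda(X-\mu)}\le e^{\lambda^2s^2}$. Multiply these bounds and apply Markov's inequality. ∎

**Lemma D.2.** *Let $X_t\in[0,A]$ be adapted, with conditional means $\mathbb E_tX_t$ given the past. With probability at least $1-e^{-Z}$, for all $T$,*
$$
\sum_{t\le T}\mathbb E_tX_t\le2\sum_{t\le T}X_t+2AZ .
$$

*Proof.* We have $e^{-y}\le1-y/2$ on $[0,1]$. Therefore $\exp\big(A^{-1}\sum_{t\le T}(\frac12\mathbb E_tX_t-X_t)\big)$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality. ∎

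**Lemma D.3.** *Let $u\in(0,1)$.*

*(i) If $F^\pi(z)<u$, then $q_u(\pi)\ge z$. If $z\le q_u(\pi)$, then $F^\pi(z)\le u$.*

*(ii) $\omega_M(x)\to0$ as $x\to0$.*

*(iii) If the rewards are finitely supported, then $M$ has a positive margin.*

*Proof.* (i) For the first claim, every $z'<z$ has $\mathbb P^\pi(W\le z')\le F^\pi(z)<u$. For the second, every $z'<z$ has $\mathbb P^\pi(W\le z')<u$; let $z'\uparrow z$.

(ii) Each map $u\mapsto q_u(\pi)$ is nondecreasing and left-continuous. Hence
$$
\sup_{u<\tau}q_u^*=\sup_\pi\sup_{u<\tau}q_u(\pi)=q_\tau^* .
$$

(iii) The return takes values in a fixed finite set, so some $\pi^*$ attains $q^*_\tau$. By finiteness, $F^{\pi^*}(q_\tau^*)=\mathbb P^{\pi^*}(W\le z')$ for some $z'<q_\tau^*$, and this probability is less than $\tau$. By (i), every $0<\rho<\tau-F^{\pi^*}(q^*_\tau)$ satisfies $q_{\tau-\rho}(\pi^*)\ge q_\tau^*$. ∎

**Lemma D.4 (Rounding).** *For $u\in(0,1)$, the largest target $b$ with $V_1^*(s_1,b)\le u$ satisfies $b/G\ge q_u^*-H/G$. Consequently, the supremum of $q_\tau(\pi)$ over deterministic policies is $q^*_\tau$.*

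*Proof.* The target $0$ qualifies, so $b$ exists. Fix $\pi$ and put $b'=\lfloor Gq_u(\pi)\rfloor-H+1$. Then $Gq_u(\pi)-H<b'\le GH$. It suffices to show that $b\ge b'$, which is clear if $b'\le0$.

If $b'>0$, a miss for target $b'$ means $\sum_h\lfloor GR_h\rfloor\le b'-1$. This implies
$$
GW<b'-1+H\le Gq_u(\pi).
$$
By Lemma D.3(i), this event has probability at most $u$ under $\pi$. Hence $V_1^*(s_1,b')\le u$ and $b\ge b'$.

For the last claim, take $u<\tau$. By (1), the deterministic policy attaining $V_1^*(s_1,b)$ has $\tau$-quantile at least $q_u^*-H/G$. Let $G\to\infty$ and $u\uparrow\tau$, and apply Lemma D.3(ii). ∎
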